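# THE SHARP EXPONENT FOR THE PRICE OF VARIABLE SELECTION IN FUNCTIONAL ANOVA MODELS WITH UNKNOWN RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A regression estimator has the nonparametric oracle (np-oracle) property if it discards the irrelevant predictors and converges at the optimal rate. We determine, up to a factor $n^{o(1)}$, how far these aims are compatible when rates must hold uniformly. The model has a fixed number $p$ of predictors, interactions of order at most $r$, Hölder smoothness $\alpha$, and sub-Gaussian errors whose law may depend on the predictors. The design density is known only to lie between two positive constants. We find an explicit exponent $\tau=\tau(\alpha,r,p)\le 1/2$. Any bounded initial estimator can be pruned so that it discards irrelevant predictors with probability tending uniformly to one, at a cost of $n^{-\tau}$ up to logarithms. No estimator with this property improves on $n^{-\tau}$ by a power of $n$, even on linear functions of one predictor. The same exponent limits the uniform rate on smoother surfaces when selection need only be consistent at each fixed law. For $\alpha=2$, the uniform np-oracle property is attainable if $r\le4$ or $p\le 6$, and unattainable if $r\ge6$ and $p\ge7$.

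*Key words and phrases:* Functional ANOVA, minimax rate, nonparametric regression, oracle property, random design, variable selection.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from the model $Y=f(X)+\varepsilon$, with $X\in[0,1]^p$. A standard way to limit the curse of dimensionality is to assume that $f$ has interactions only up to some order $r$ (Stone (1994)). One then wants to estimate $f$ and, at the same time, to remove the predictors on which it does not depend.

Storlie, Bondell, Reich, and Zhang (2011) called the achievement of both aims the *np-oracle* property, by analogy with Fan and Li (2001). They proved it for an adaptive version of the COSSO of Lin and Zhang (2006), in an additive periodic model on a grid, and asked about random designs. Positive results for random designs include Huang, Horowitz, and Wei (2010) for additive models, and Bertin and Lecué (2008) and Comminges and Dalalyan (2012) for general surfaces. Their selection guarantees assume that the relevant effects are not too small.

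Does an np-oracle procedure exist at all, if "optimal rate" has its usual uniform meaning? In linear models, consistent selection rules out the minimax rate (Yang (2005), Leeb and Pötscher (2008)). That conflict concerns effects of size about $n^{-1/2}$, far below nonparametric rates, so one might expect it to vanish here. We show that an unknown design moves it to the size $n^{-\tau}$, and we find $\tau$ for every smoothness, interaction order, and number of predictors. This size can exceed the oracle rate by a power of $n$, even when the smoothness is known.

The closest earlier work concerns testing and functional estimation. Shah and Peters (2020) showed that conditional independence cannot be tested without restrictions. Lundborg, Kim, Shah, and Samworth (2024) test the relevance of a predictor along a direction learned from part of the sample, as we do. For estimating the error variance under a rough design, Robins, Li, Tchetgen, and van der Vaart (2008) used close pairs of observations. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026) added a polynomial correction on a second scale, and we use this two-scale idea.

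Aronow and Lopatto (2026) also proved a nearly matching lower bound for the variance. Ours shares several devices with theirs: products of local densities, a reweighted prior, a decomposition of the sample into connected clusters, and cardinal interpolation with a cutoff. ANOVA models present a further obstacle. Observations that are far apart can be close in a few coordinates, so the value that one functional component must take depends on a chain of observations running across the cube. Our main tool, Proposition 1, makes an unknown design density carry information along such chains.

Section 2 fixes the model and defines $\tau$. The pruning procedure is given in Section 3 and the main results in Section 4. Section 5 evaluates the exponent in examples, and Section 6 concludes. All proofs are in the appendix.

## 2. Functional ANOVA Models and the Oracle Property

Fix $p\ge2$, $1\le r\le p$, and $B>1$. Write $\|\cdot\|$ for the $L_2$ norm under Lebesgue measure on $[0,1]^p$, and $E_j$ for integration over $x_j$. The ANOVA components of $f$ are
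$$f_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j\,f,\qquad A\subset\{1,\ldots,p\}.$$
We say $f$ has *order at most $r$* if $f_A=0$ whenever $|A|>r$. Thus $r=1$ is the additive model and $r=p$ is no restriction. The set of relevant predictors is $S(f)=\{j:\|f-E_jf\|>0\}$, and an estimator $\hat f$ selects the set $S(\hat f)$.

Let $C^\beta$ be the usual Hölder space, whose members have derivatives of order $\lceil\beta\rceil-1$ that are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Throughout, $X$ has a density $q$, and
$$B^{-1}\le q\le B,\qquad \mathrm E(\varepsilon\mid X)=0,\qquad \mathrm E\{\exp(\varepsilon^2/8)\mid X\}\le2. \tag{2.1}$$
As in Storlie et al. (2011), the errors are sub-Gaussian and may be heteroskedastic. Let $\mathcal P(\beta,S,L)$ be the set of laws satisfying (2.1) for which $f$ has order at most $r$, $S(f)\subset S$, and $\|f\|_{C^\beta}\le L$. We omit $S$ when it is $\{1,\ldots,p\}$.

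For nonempty $S$, the optimal rate on $\mathcal P(\beta,S,L)$ is
$$r_n(\beta,S)=n^{-\beta/(2\beta+\min(r,|S|))}$$
(Stone (1982, 1994)). This is the rate of an oracle that knows $S$. We write $Z_n=O_p(a_n)$ *uniformly* on a class if $\lim_{C\to\infty}\limsup_n\sup_P P(|Z_n|>Ca_n)=0$. Uniformity matters because, at fixed functions, nonparametric estimators can be superefficient everywhere (Brown, Low, and Zhao (1997)).

An estimator is *$\alpha$-honest* if, for every $L$,
$$\sup_{P\in\mathcal P(\alpha,L)}P\{S(\hat f)\not\subset S(f)\}\to0 .$$
It is *$\alpha$-consistent* if $P\{S(\hat f)=S(f)\}\to1$ for each fixed $P\in\bigcup_L\mathcal P(\alpha,L)$. It has the *uniform np-oracle property* at smoothness $\alpha$ if it is $\alpha$-honest and $\|\hat f-f\|=O_p(r_n(\alpha,S))$ uniformly on $\mathcal P(\alpha,S,L)$, for all nonempty $S$ and all $L$. This is the definition in Section 4 of Storlie et al. (2011), in the $L_2$ norm and with both requirements made uniform. It does not ask that arbitrarily weak effects be found.

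If one predictor is irrelevant, then $f$ is a function of $d$ variables with order at most $s$, where
$$d=p-1,\qquad s=\min(r,d).$$
For $\alpha>0$, put $\alpha_1=\min(\alpha,1)$ and define
$$\kappa=\max\Big\{\frac1s,\frac2{4\alpha+s}\Big\},\qquad \gamma=\frac{\{2-(d+2\alpha)\kappa\}_+}{d+2\alpha_1},\qquad \tau=\min\Big\{\frac12,\ \alpha\kappa+\alpha_1\gamma\Big\}. \tag{2.2}$$
Direct calculation shows that $\tau<1/2$ if and only if $\alpha<s/2$, and that
$$2\tau\ge2-d(\kappa+\gamma),\quad\text{with equality and } \tau<1/2 \text{ when }\gamma>0. \tag{2.3}$$

## 3. A Pruning Proposal

Split the sample into four parts of size $n_0=\lfloor n/4\rfloor$, and write $\lambda=\log n$. Let $\tilde f$ be any estimator computed from the first part and truncated so that $|\tilde f|\le\lambda$. For large $n$, put
$$H=\lfloor n^\kappa/\lambda^3\rfloor^{-1},\qquad \eta=\lceil n^\gamma\rceil^{-1},\qquad \rho_n=n^{-\tau}\lambda^{3\alpha+3}.$$

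Each predictor $j$ is examined separately. Let $u$ denote the other $d$ coordinates, and set
$$h=\tilde f-E_j\tilde f,\qquad D=\|h\|.$$
Like the weights of the adaptive COSSO, $D$ measures importance through an $L_2$ norm of the initial estimate.

Consider univariate piecewise polynomials of degree less than $\alpha$ on $1/H$ equal intervals. Let $V$ be the span of their tensor products in any $s$ coordinates of $u$, and let $\Pi$ be the orthogonal projection onto $V$. Since $h\perp V$, we can form the orthogonal sum $V_+=V\oplus\mathrm{span}(h)$.

*Step 1.* Discard $j$ if $D\le\rho_n$.

*Step 2a (if $\alpha\ge s/4$).* Fit $V_+$ by least squares on the second part, and write the fit as $\bar g+\hat\theta h$ with $\bar g\in V$. If $\gamma=0$, discard $j$ when $\hat\theta<1/2$.

*Step 2b (if $\alpha<s/4$).* Put $\bar g=\Pi\tilde f$ and $R_i=Y_i-\bar g(X_i)-h(X_i)$. With $K$ the projection kernel of $V_+$, compute on the second part
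$$U=\frac1{n_0(n_0-1)}\sum_{i\ne l}R_iR_lK(X_i,X_l).$$
Discard $j$ if $U>D^2/(8B^2)+\lambda^3H^{2\alpha}$. Statistics of this type are used to assess an initial estimate by Robins and van der Vaart (2006).

*Step 3 (only if $\gamma>0$).* Divide the range of $u$ into cubes of side $\eta H$. Sum over all $i$ in the third part and $l$ in the fourth part that fall in the same cube, to get
$$T=\frac1{n_0^2(\eta H)^d}\sum_{i,l}\{h(X_i)-h(X_l)\}\{Y_i-\bar g(X_i)-Y_l+\bar g(X_l)\}.$$
Discard $j$ if $T<D^2/B^2$.

The pruned estimator is $\hat f=\big(\prod_{j\text{ discarded}}E_j\big)\tilde f$. It uses $\alpha$, $r$, and $B$, but not $L$.

## 4. Asymptotic Properties

**Theorem 1.** (Attainability) *For every initial estimator, the pruned estimator is $\alpha$-honest, and*
$$\|\hat f-f\|=O_p(\|\tilde f-f\|+\rho_n)$$
*uniformly on each $\mathcal P(\alpha,L)$. There is one initial estimator for which $\hat f$ is also $\alpha$-consistent and*
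$$\|\hat f-f\|=O_p(r_n(\beta,S)+\rho_n)$$
*uniformly on $\mathcal P(\beta,S,L)$, for all $\beta\ge\alpha$, all nonempty $S$, and all $L$.*

The exponent in $\rho_n$ cannot be improved, even if false selections are allowed with a fixed probability.

**Theorem 2.** (Price of Honest Selection) *Let $\tau'>\tau$, $L>0$, and $0\le\pi<1$. Suppose that an estimator satisfies*
$$\limsup_n\,\sup P\{p\in S(\hat f)\}\le\pi,$$
*where the supremum is over laws in $\mathcal P(\alpha,\{1,\ldots,p-1\},L)$ with standard normal errors. Then*
$$\liminf_n\,\sup P\{\|\hat f-f\|\ge n^{-\tau'}/4\}\ge1-\pi,$$
*where the supremum is over laws satisfying* (2.1) *with $f(x)=n^{-\tau'}x_p$. If $\alpha\ge s/4$, this supremum may also be restricted to standard normal errors.*

The same exponent governs selection at fixed laws. Let $\mathcal G$ be the closure in $C^\alpha$ of the $C^\infty$ functions of $x_1,\ldots,x_{p-1}$ of order at most $r$. Let $\mathcal Q$ be the set of continuous densities with values in $(B^{-1},B)$, with the supremum norm. Then $\mathcal G\times\mathcal Q$ is a Baire space.

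**Theorem 3.** (Price of Consistent Selection) *Let $\tau'>\tau$. Suppose that, for each $C^\infty$ function $f_0\in\mathcal G$, we have $\|\hat f-f\|=O_p(n^{-\tau'})$ uniformly over laws satisfying* (2.1) *with $f=f_0+\delta x_p$, $0\le\delta\le1$. Then, for all $(f,q)$ in a dense $G_\delta$ subset of $\mathcal G\times\mathcal Q$, with standard normal errors,*
$$\limsup_nP\{p\in S(\hat f)\}=1,$$
*although $x_p$ is irrelevant.*

**Corollary 1.** (Uniform Nonparametric Oracle Property) *An estimator with the uniform np-oracle property at smoothness $\alpha$ exists if $\tau>\alpha/(2\alpha+1)$. None exists if $\tau<\alpha/(2\alpha+1)$. For $r=p$ these two conditions are, respectively,*
$$p<2\alpha+2+\min(1,1/\alpha)\qquad\text{and}\qquad p>2\alpha+2+\min(1,1/\alpha).$$

**Corollary 2.** (Range of Adaptation) *Let $\beta\ge\alpha$. An $\alpha$-consistent estimator with the optimal rate $n^{-\beta/(2\beta+r)}$ uniformly on every $\mathcal P(\beta,L)$ exists if $\beta/(2\beta+r)<\tau$. None exists if $\beta/(2\beta+r)>\tau$. A single $\alpha$-consistent estimator attains all the uniform rates $r_n(\beta,S)$, for $\beta\ge\alpha$ and nonempty $S$, if and only if $\alpha\ge s/2$.*

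**Remark 1.** The three quantities in (2.2) have the following interpretation. Components in $s$ variables can be fitted down to resolution $n^{-1/s}$, and detected down to resolution $n^{-2/(4\alpha+s)}$. The finer of these is $n^{-\kappa}$, and what is left unresolved has size $n^{-\alpha\kappa}$. A rough design can make this remainder look like an effect of $x_p$. The only further help comes from pairs of observations that are close in all $d$ other coordinates. They contribute $\alpha_1\gamma$.

**Remark 2.** The price is due to ignorance of the design. If $q$ is known, the average of $Y_ih(X_i)/q(X_i)$ has mean $\int fh$ and variance $O(D^2/n)$. Comparing it with $D^2/2$ can replace Steps 2 and 3, and gives Theorem 1 with $\tau=1/2$.

**Remark 3.** The additive and two-way Sobolev spaces of Storlie et al. (2011) consist of Lipschitz functions. With $\alpha=1$ and $r\le2$ we have $\tau=1/2$. In those spaces, and for every design in (2.1), pruning therefore turns any estimator with the optimal $L_2$ rate into an np-oracle estimator.

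## 5. Examples

**Example 1.** Suppose $p\ge2r+1$. This includes additive models with at least three predictors. Then $\gamma=0$, and the exponent does not depend on $p$:
$$\tau=\begin{cases}2\alpha/(4\alpha+r),&\alpha\le r/4,\\ \alpha/r,&r/4\le\alpha\le r/2,\\ 1/2,&\alpha\ge r/2.\end{cases}$$

**Example 2.** For unrestricted surfaces $s=d$, and there are up to four regimes:
$$\tau=\begin{cases}2\alpha/(2\alpha+d),&\alpha\le\min(1,d/2),\\ 2\alpha(d+4)/\{(4\alpha+d)(d+2)\},&1\le\alpha\le d/4,\\ (\alpha+1)/(d+2),&\max(1,d/4)\le\alpha\le d/2,\\ 1/2,&\alpha\ge d/2.\end{cases}$$

**Example 3.** Let $\alpha=2$, so that the oracle exponent for one relevant predictor is $2/5$. If $s\le4$, then $\tau=1/2$. Otherwise
$$\tau=\max\{2\kappa,\ (2+d\kappa)/(d+2)\}.$$
This equals $3/7$ when $s=d=5$, equals $2/5$ when $s=5<d$, and is at most $3/8$ when $s\ge6$.

The uniform np-oracle property is therefore attainable if $r\le4$ or $p\le6$, and unattainable if $r\ge6$ and $p\ge7$. In the remaining case, $r=5$ and $p\ge7$, Theorem 1 attains it only up to a logarithmic factor. Table 1 shows the exponent for ten predictors.

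Table 1. The exponent $\tau$ for $\alpha=2$ and $p=10$.

| $r$ | 1–4 | 5 | 6 | 7 | 8 | 9–10 |
|---|---|---|---|---|---|---|
| $\tau$ | 1/2 | 2/5 | 1/3 | 23/77 | 25/88 | 52/187 |

## 6. Conclusions and Further Work

In Hölder ANOVA models with an unknown bounded design density, reliable removal of irrelevant predictors puts a floor of $n^{-\tau+o(1)}$ under the uniform estimation error. Rates slower than the floor by a power of $n$ are unaffected by selection. Faster ones are lost.

Our bounds match in the exponent only, so the cases of equality in Corollaries 1 and 2 remain open. For $\alpha<s/4$, the lower bound uses errors whose law depends on the predictors, and the exponent may differ for a known error law. We have also not treated smooth design densities, growing $p$, or the selection of individual interactions.

## A. Appendix

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on parameters that are fixed as $n\to\infty$.

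### A.1. Attainability

Let $P_k$ be the projection onto the univariate piecewise polynomials in coordinate $k$. Then
$$\Pi=\sum_{A\not\ni j,\ |A|\le s}\ \prod_{k\in A}(P_k-E_k)\prod_{k\notin A}E_k .$$
Hence $\Pi$ is bounded in the supremum norm, uniformly in $H$, and any orthonormal basis $(\phi_k)$ of $V$ satisfies
$$\dim V\le\sup_x\sum_k\phi_k(x)^2\lesssim H^{-s}. \tag{A.1}$$
Piecewise Taylor expansion of the ANOVA components gives $E_jf=v+w$, with $v\in V$ and
$$\|w\|_\infty\lesssim H^\alpha,\qquad |w(u)-w(u')|\lesssim H^\alpha\eta^{\alpha_1} \tag{A.2}$$
whenever $u$ and $u'$ lie in the same cube of side $\eta H$.

**Lemma 1.** *Let $V'$ have an orthonormal basis with $\sup_x\sum_k\phi_k(x)^2\lesssim n/\lambda^3$, and let $f^\circ\in V'$. Fit $V'$ by least squares on a subsample of size proportional to $n$. On an event for the design points whose probability tends to one, the fit is $f^\circ+b+\nu$, where $b$ depends only on the design points and $\|b\|=O_p(\|f-f^\circ\|)$. Given the design points, the coefficient vector of $\nu$ has mean zero and covariance at most $CI/n$.*

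**Proof.** We use the matrix Chernoff bound (Tropp (2012)). Suppose that independent positive semidefinite $N\times N$ matrices have norm at most $R$, and that their expected sum has least eigenvalue $\mu$. Then their sum has least eigenvalue below $\mu/2$ with probability at most $Ne^{-\mu/(8R)}$.

Since $q\ge1/B$, it follows that the empirical Gram matrix $\hat G$ is at least $I/(2B)$ with probability tending to one. Let $b$ and $\nu$ be the fits to $f-f^\circ$ and to the errors. Then $\|b\|^2$ is at most $2B$ times the empirical mean of $(f-f^\circ)^2$, and Markov's inequality applies. The covariance of the coefficients of $\nu$ is at most $C\hat G^{-1}/n$. ∎

**Proof of Theorem 1.** Fix $j$, condition on $\tilde f$, and put $e=\|\tilde f-f\|$. By Step 1 we may assume $D>\rho_n$. We prove two claims, uniformly in $\tilde f$ and in the law.

(I) If $j\notin S(f)$, then $j$ is discarded with probability tending to one.

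(II) If $D\ge Ce$, the probability of discarding $j$ tends to zero as $n\to\infty$ and then $C\to\infty$.

Claim (I) gives honesty. Claim (II) gives the error bound, because $\|\hat f-\tilde f\|$ is at most the sum of the values of $D$ over the discarded predictors.

To treat both claims together, write
$$f=v+\theta h+w+\Delta .$$
For (I) take $\theta=0$ and $\Delta=0$. For (II) take $\theta=1$ and $\Delta=(I-E_j)(f-\tilde f)$. In both cases $\|\Delta\|\le\theta e$.

*Step 2a.* Here $\kappa=1/s$, and $\|h\|_\infty^2/D^2\lesssim n/\lambda^4$. By (A.1), Lemma 1 applies to $V_+$ with $f^\circ=v+\theta h$. It gives
$$D|\hat\theta-\theta|=O_p(H^\alpha+\theta e+n^{-1/2}),\qquad \|\bar g-v-\Pi\nu\|=O_p(H^\alpha+\theta e).$$
If $\gamma=0$, then $H^\alpha+n^{-1/2}=o(\rho_n)$, and both claims follow.

*Step 2b.* Put $t=f-\bar g-h$, and let $\mu$ be the norm of the projection of $qt$ onto $V_+$. Then $\mathrm EU=\mu^2$. Here $\kappa=2/(4\alpha+s)$, so $1/n\le H^{2\alpha}$ and $\dim V_+/n^2\lesssim H^{4\alpha}$. Since $\|t\|_\infty\lesssim\lambda$,
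$$\mathrm{Var}\,U\lesssim\frac{\lambda^2\mu^2}n+\frac{\lambda^4\dim V_+}{n^2}\lesssim\lambda^{-1}(\mu^2+\lambda^3H^{2\alpha})^2 .$$
Thus, with probability tending to one,
$$|U-\mu^2|\le(\mu^2+\lambda^3H^{2\alpha})/2. \tag{A.3}$$

In case (II), $\|\bar g-v\|\le e+\|w\|$, so $\mu\le B\|t\|\lesssim e+H^\alpha$. On (A.3), and for large $C$, the predictor survives this step.

In case (I), $t=t_0+w$, where $t_0=v-\bar g-h\in V_+$ and $\|t_0\|^2=\|v-\bar g\|^2+D^2$. Hence
$$\mu\ge\frac{\int q\,t\,t_0}{\|t_0\|}\ge\frac{\|t_0\|}B-B\|w\|.$$
On (A.3) this gives $U\ge\|t_0\|^2/(4B^2)-\lambda^3H^{2\alpha}$ for large $n$. So the predictor is discarded unless $\|t_0\|\le4B\lambda^{3/2}H^\alpha$. If $\gamma=0$, this inequality contradicts $D>\rho_n$, and both claims follow.

*Step 3.* Let $\gamma>0$, and put $\nu=0$ if Step 2b was used. By the preceding arguments we may assume
$$\|\bar g-v-\Pi\nu\|=O_p(\lambda^{3/2}H^\alpha+\theta e). \tag{A.4}$$
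Write $T=[h,Y-\bar g]_n$, where $[\cdot,\cdot]_n$ is the positive semidefinite bilinear form appearing in Step 3. Let $[\cdot,\cdot]$ be its expectation.

For a function $a(x)$, let $\bar a$ be its average over $x_j$ and over each small cube. Then
$$2B^{-2}\|a-\bar a\|^2\le[a,a]\le2B^2\|a-\bar a\|^2.$$
In particular $2D^2/B^2\le[h,h]\lesssim D^2$. Also $[a,a]\lesssim\eta^2\|a\|^2$ for $a\in V$, since $a$ is a polynomial of bounded degree on each cube of side $H$.

Put $t_1=\Delta+w+v-\bar g+\Pi\nu$, so that
$$Y-\bar g=\theta h+t_1+\varepsilon-\Pi\nu .$$
By (A.2) and (A.4), $[t_1,t_1]^{1/2}=O_p(\theta e+n^{-\tau}\lambda^{3\alpha+2})$. The Cauchy–Schwarz and Markov inequalities show that $[h,t_1]_n$ has the same bound multiplied by $D$.

Let $m_n=n^2(\eta H)^d$. By (2.3), $n^{2\tau}\lesssim m_n\lesssim n$. For any function $R$ of one observation, the variance formula for two-sample U-statistics gives
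$$\mathrm{Var}\,[h,R]_n\lesssim m_n^{-1}\,\mathrm E\big[(\eta H)^{-d}1\{\text{same cube}\}(h-h')^2(R-R')^2\big], \tag{A.5}$$
where primes refer to an independent observation. The first-order terms in that formula are bounded by Cauchy–Schwarz, using that a cube has probability at most $B(\eta H)^d$.

Taking $R=h$ and $R=\varepsilon$ gives
$$[h,h]_n=[h,h]+O_p(\lambda Dn^{-\tau}),\qquad [h,\varepsilon]_n=O_p(Dn^{-\tau}).$$
By Lemma 1 and (A.1), given the design points of the second part, $[h,\Pi\nu]$ has second moment $O(D^2/n)$, and $\sup_x\mathrm E\{\Pi\nu(x)^2\}\lesssim1$. Applying (A.5) given $\nu$, and then averaging over $\nu$, yields $[h,\Pi\nu]_n=O_p(Dn^{-\tau})$. Altogether,
$$T=\theta[h,h]+O_p(D\theta e)+o_p(D\rho_n).$$
This proves (I) and (II).

*The initial estimator.* On half of the first part, fit the analogue of $V$ of order at most $r$ for every set $S$ of predictors, every degree up to $\lambda$, and every dyadic mesh down to $1/n$. Truncate the fits at $\pm\lambda$. This gives $O(\lambda^2)$ candidates.

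Given $\beta$ and $S$, put $k=\min(r,|S|)$. Consider the candidate for $S$ with degree $\lceil\beta\rceil-1$ and mesh $H'$ of order $n^{-1/(2\beta+k)}$. By Lemma 1, its error is $O_p(H'^\beta+(nH'^k)^{-1/2})=O_p(r_n(\beta,S))$.

Choose the candidate with the smallest residual sum of squares on the other half. For a candidate $\phi$, the variable $(Y-\phi)^2-(Y-f)^2$ has mean $x=\int q(\phi-f)^2$ and variance $O(\lambda^2x)$. By Chebyshev's inequality, its sample mean is within $x/2+\lambda^5/n$ of $x$, except with probability $O(\lambda^{-3})$. A union bound gives $\|\tilde f-f\|=O_p(r_n(\beta,S))$, uniformly.

Finally, $\|\hat f-f\|\to0$ in probability at each fixed law. This forces $S(f)\subset S(\hat f)$ with probability tending to one. Together with honesty, it gives $\alpha$-consistency. ∎

### A.2. Prescribing posterior means through the design

Suppose that $[0,1]^p$ carries $m$ finite measurable partitions. We call them *layers* and call their members *sites*, so each point lies in $m$ sites. Given design points, join two of them if they share a site. The connected sets so formed are *clusters*.

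The *pattern* of a cluster is its set of points together with the $m$ partitions induced by the layers. The blocks of these partitions are the sites of the pattern. An isomorphism of patterns is a bijection that preserves each partition. Below, patterns are connected and have at most $M$ points.

The next lemma is a version of the linear independence of homomorphism counts, which is familiar for graphs (Lovász (2012)).

**Lemma 2.** *Let $\Sigma$ be a finite set and $0<b<1$. There are a finite set $Z$, a function $W:(\Sigma\times Z)^m\to[1-b,1+b]$, and a constant $C$ with the following property.*

*Let $\Phi(T,\sigma,c)$ be any isomorphism-invariant function of a pattern $T$, a labelling $\sigma$ of its sites by $\Sigma$, and a root site $c$. Then there are functions $G_c$ on $\Sigma\times Z$, depending on $c$ only through its layer, such that $|G_c|\le C\max|\Phi|$ and*
$$\mathrm E\Big[G_c(\sigma_c,\zeta_c)\prod_{i\in T}W\big((\sigma_v,\zeta_v)_{v\ni i}\big)\Big]=\Phi(T,\sigma,c)$$
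*for all $(T,\sigma,c)$. Here the $\zeta_v$ are independent and uniform on $Z$.*

**Proof.** Fix the layer and the label of the root, and list the corresponding isomorphism types of labelled rooted patterns as $T_1,\ldots,T_k$. Let $N_l(W,\zeta)$ be the sum of $\prod_iW$ over all assignments $(\zeta_v)$ to the sites of $T_l$ that give the root the value $\zeta$. It suffices to make the matrix $(N_l(W,\zeta))_{l,\zeta}$ have rank $k$, for each root layer and label.

First take $Z_0=\{1,\ldots,M\}$ and regard the values of $W$ as indeterminates. We claim that the polynomials $N_l(W,1)$ are linearly independent. In a nontrivial linear combination, take a type $T$ that has the most sites among those with nonzero coefficient. Consider the monomial given by an assignment to $T$ that is injective within each layer.

Suppose that a type $T'$ in the combination also produces this monomial. Matching factors gives a bijection of points under which each partition of $T'$ refines that of $T$. By maximality the partitions coincide. The labels agree, and so do the roots, since both have value 1. Hence $T'=T$, the monomial does not cancel, and the claim follows.

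There are therefore real arrays $W_1,\ldots,W_k$ with $\det(N_l(W_a,1))_{l,a}\ne0$. Take $Z=Z_0\times\{1,\ldots,k^*\}$, where $k^*$ is the largest value of $k$ over root layers and labels. Let $W$ equal $W_a$ when all its arguments lie in the $a$th copy of $Z_0$, $a\le k$, and let it vanish otherwise. Since patterns are connected, $N_l(W,(1,a))=N_l(W_a,1)$.

Thus a $k\times k$ minor of the matrix is a nonzero polynomial in the values of $W$. The product of these polynomials over root layers and labels is also nonzero. It is therefore nonzero at some $W$ with all values in $[1-b,1+b]$. ∎

Say that a function $\phi(x_1,\ldots,x_k)$ of $k$ points has *cost at most $C$* if
$$\phi(x_1,\ldots,x_k)=C\,\mathrm E\prod_{l=1}^ka_l(x_l)$$
for some jointly measurable random functions $a_l$ with values in $[-1,1]$. Costs add under sums and multiply under products.

A *local statistic* is a symmetric function of $k\le M$ points with cost at most one. It is evaluated at sites that contain exactly $k$ design points. Given $N$ local statistics, a *program* assigns to each pattern and each of its sites $c$ a polynomial $\Lambda_c$ of degree at most two. The variables are the values of the local statistics at all sites of the pattern, and the assignment must respect isomorphisms.

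**Proposition 1.** *Fix $m$, $M$, $N$, $C_0$, $\epsilon>0$, and $0<b<1$. Suppose that we are given $m$ layers, $N$ local statistics, and finitely many programs with coefficients bounded by $C_0$, all of which may depend on $n$.*

*Then there are independent random elements $\xi_c$, one for each site, and a function $\tilde q(x)\in[1-b,1+b]$ determined by $x$ and $(\xi_c)_{c\ni x}$, with the following property. For each program $\Lambda$ there are variables $G_c=G_c(\xi_c)$ such that $|G_c|\lesssim n^\epsilon$ and*
$$\left|\frac{\mathrm E\{G_c\prod_{i=1}^n\tilde q(x_i)\}}{\mathrm E\prod_{i=1}^n\tilde q(x_i)}-\Lambda_c\right|\lesssim n^{-2} \tag{A.6}$$
*for all $x_1,\ldots,x_n$ and every occupied site $c$ whose cluster has at most $M$ points.*

**Proof.** Put $t=n^{-\epsilon/2}$ and $K=\lceil4/\epsilon\rceil+1$. Choose $b'>0$ so small that any product of at most $mK+1$ numbers in $[1-b',1+b']$ lies in $[1-b,1+b]$.

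Let $\phi=\mathrm E\prod_la_l(x_l)$ be a local statistic of $k$ points. Take independent random signs $e_l$ and put $Q=1+(b'/k)\sum_le_la_l$. By the symmetry of $\phi$,
$$\mathrm E\Big[\prod_{l=1}^ke_l\prod_{i=1}^kQ(x_i)\Big]=k!\,(b'/k)^k\,\phi(x_1,\ldots,x_k).$$
Conditioning on $\prod_le_l=\pm1$ gives two random functions. Doing this for each statistic gives random functions $Q_1,\ldots,Q_{2N}$ with values in $[1-b',1+b']$. Define
$$\theta_{v,a}=t\,\mathrm E\prod_{x_i\in v}Q_a(x_i),\qquad a=1,\ldots,2N.$$
Each local statistic at $v$ is a constant times $t^{-1}$ times a difference of two of these numbers. So $\Lambda_c$ is a polynomial in $\theta$ with coefficients $O(t^{-2})$. Also $0<\theta_{v,a}\lesssim t$.

Let $\Sigma$ be the set of vectors of $2N$ nonnegative integers with sum at most $K$. Take $Z$ and $W$ from Lemma 2, with $b'$ in place of $b$. Independently at each site, draw:

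- a label $\sigma_c\in\Sigma$, with probability proportional to $t^{|\sigma_c|}$;
- an independent uniform $\zeta_c\in Z$;
- a function $q_c$, the product over $a$ of $\sigma_{c,a}$ independent copies of $Q_a$.

Set $\xi_c=(\sigma_c,\zeta_c,q_c)$ and
$$\tilde q(x)=W\big((\sigma_c,\zeta_c)_{c\ni x}\big)\prod_{c\ni x}q_c(x).$$

Factors from other clusters cancel in (A.6), so consider the cluster of $c$, with pattern $T$. Integrate out the $q_v$. Up to a constant that also appears in the numerator, the denominator is
$$\mathcal Z(\theta)=\sum_\sigma\theta^\sigma\,\mathrm E_\zeta\prod_{i\in T}W\big((\sigma_v,\zeta_v)_{v\ni i}\big),\qquad \theta^\sigma=\prod_{v,a}\theta_{v,a}^{\sigma_{v,a}} .$$
The term $\sigma=0$ shows that $\mathcal Z(\theta)\ge(1-b')^M$.

Let $\Phi(T,\sigma,c)$ be the coefficient of $\theta^\sigma$ in the polynomial $\Lambda_c\mathcal Z$. It is isomorphism-invariant and is $O(t^{-2})=O(n^\epsilon)$. With $G_c$ from Lemma 2, the numerator in (A.6) is $\sum_\sigma\Phi(T,\sigma,c)\theta^\sigma$. This differs from $\Lambda_c\mathcal Z$ by boundedly many monomials of degree greater than $K$. Their total is $O(t^{K-1})=O(n^{-2})$. ∎

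### A.3. Interpolation within the ANOVA model

Write $x=(u,z)$ with $z=x_p$. We construct programs that describe a function of $u$, of order at most $s$, that agrees with $z$ at most design points. In this subsection $H\in(0,1)$ and the integers $M\ge2$ and $J\ge1$ are free parameters.

For $A\subset\{1,\ldots,d\}$ and $R>0$, consider the sets
$$\{x:\ R(k_j-1)\le u_j<R(k_j+1)\text{ for }j\in A\},\qquad k\in\mathbb Z^A.$$
Grouped by the parity of $k$, they form $2^{|A|}$ layers. We use three kinds of sites.

- *$A$-sites* are these sets with $R=H$, for every $A$ of size $s$.
- *Boxes* are these sets with $R=2MH$ and $A=\{1,\ldots,d\}$.
- *Cells* form one more layer, the grid of cubes of side $H$ in $u$.

Take $\psi\in C_c^\infty(-1,1)$ with $\sum_k\psi(\cdot-k)=1$. For an $A$-site $c$ with index $k$, put $\psi_c(u)=\prod_{j\in A}\psi(u_j/H-k_j)$. For each $A$, these functions sum to one.

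Let $\sim_j$ be the equivalence relation on design points generated by sharing an $A$-site for some $A\ni j$. An *$A$-class* is a class of the intersection of the relations $\sim_j$, $j\in A$. A *twin class* is a class of the intersection of all $d$ relations. For a set $I$ of points, let $v_j(I)$ be the number of $\sim_j$ classes that it meets.

Call the design *regular* if every cluster has at most $M$ points, and every nonempty subset $I$ of a cluster satisfies
$$\sum_{j=1}^d\{|I|-v_j(I)\}<s|I|. \tag{A.7}$$
Put $\omega=1/(4MH)$ and $y_{ilj}=\omega(u_{ij}-u_{lj})$, so that $|y_{ilj}|<1$ for points in a common box. Call point $i$ *degenerate* if it lies in a box whose set $I$ of points has $2\le|I|\le M$ and
$$\prod_{l\in I\setminus\{i\}}|y_{ilj}|\le2^{M-J}\quad\text{for every }j.$$

**Lemma 3.** *Let the design points be i.i.d. with density bounded by a constant. Suppose $nH^s\le n^{-\epsilon}$ and $M>1/\epsilon$. Then the design is regular with probability tending to one. The expected number of points in clusters of size at least two is $O(n^2H^s)$. The expected number of degenerate points is $O(n^2H^d2^{-Jd}J^{Md})$.*

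**Proof.** Each site has probability $O(H^s)$, which gives the second assertion. Counting spanning trees, the expected number of connected sets of $M+1$ points is $O(n(nH^s)^M)=o(1)$.

If there is no such set, then $\sim_j$ equivalent points differ by at most $2MH$ in coordinate $j$. A set of $k\le M$ points that violates (A.7) then satisfies at least $sk$ independent constraints of this kind. The expected number of such sets is $O(n^kH^{sk})=o(1)$.

Finally, the set $\{y\in(-1,1)^{k-1}:\prod_l|y_l|\le2^{M-J}\}$ has volume $O(2^{-J}J^M)$. The expected number of degenerate points is therefore at most a constant times
$$\sum_{k=2}^Mn^kH^{d(k-1)}(2^{-J}J^M)^d,$$
and $nH^d\le1$. ∎

**Lemma 4.** *There are a number $1\le N_J\lesssim2^JJ^{Md}$ and, for each occupied $A$-site $c$, a function $F_c$ with the following properties.*

(i) *$F_c$ is a sum over $j\in A$ of trigonometric polynomials in $\omega u_j$ of degree less than $M$. Its coefficients, divided by $N_J$, are programs with bounded coefficients in boundedly many local statistics.*

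(ii) *For a regular design, $F=\sum_c\psi_cF_c$ satisfies $F(u_i)=\vartheta_iz_i$, where $0\le\vartheta_i\le1$, and $\vartheta_i=1$ unless $i$ is degenerate.*

**Proof.** *Interpolation in a box.* Take a smooth $\chi\ge0$ supported on $1/2\le|y|\le2$, with $\sum_{a\ge0}\chi(2^ay)=1$ for $0<|y|\le1$. For a box with point set $I$, $|I|\le M$, and for $i\in I$, define
$$\vartheta_{ij}=\sum_{a}\prod_{l\in I\setminus\{i\}}\chi(2^{a_l}y_{ilj}),\qquad L_{ij}(u_j)=\sum_a\prod_{l\in I\setminus\{i\}}\frac{\chi(2^{a_l}y_{ilj})}{\sin y_{ilj}}\sin\{\omega(u_j-u_{lj})\}.$$
The sums run over nonnegative integers $(a_l)$ with $\sum_la_l\le J$, and both quantities equal one if $|I|=1$. Then $L_{ij}$ equals $\vartheta_{ij}\in[0,1]$ at point $i$ and vanishes at the other points of $I$. Also $\vartheta_{ij}=1$ unless $\prod_l|y_{ilj}|\le2^{M-J}$.

Put
$$P_j(u_j)=\sum_{i\in I}z_iL_{ij}(u_j)\prod_{j'<j}(1-\vartheta_{ij'}).$$
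At each point $i\in I$,
$$\sum_{j=1}^dP_j(u_{ij})=z_i\Big\{1-\prod_{j=1}^d(1-\vartheta_{ij})\Big\}, \tag{A.8}$$
which equals $z_i$ unless $i$ is degenerate.

By Fourier inversion, a function of $y_{ilj}$ has cost at most a constant times the $L_1$ norm of its Fourier transform. Hence $\chi(2^ay_{ilj})$ has cost $O(1)$. The functions $\chi(y)/\{2^a\sin(2^{-a}y)\}$ have a common compact support and are uniformly bounded in $C^2$. So $\chi(2^ay_{ilj})/\sin y_{ilj}$ has cost $O(2^a)$.

The coefficients of the trigonometric polynomials $P_j$ are thus symmetric functions of the points of $I$, with cost at most $N_J=C2^JJ^{Md}$. Divided by $N_J$, they are local statistics. We also use the one-point statistics $z$, $\cos(k\omega u_j)$, and $\sin(k\omega u_j)$, $k<M$.

*Structure of a regular cluster.* Split a cluster into *pieces*, its maximal subsets connected through $A$-sites, with $A$ allowed to vary. Different pieces involve different functions $F_c$, so they can be treated separately. We claim that in each piece:

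(a) the indicator of every twin class is a linear combination of indicators of $A$-classes, $|A|=s$;

(b) at most $s$ twin classes have more than one point.

If $d=s$, a piece is a single twin class and both claims are trivial. Suppose $d>s$.

For (a), let $I$ be a nonempty set of points from distinct twin classes. We show that, for some $A$, some point of $I$ is the only member of $I$ in its $A$-class. Suppose not, and fix $i\in I$ and $j$. Each other point of $I$ that is $\sim_j$ equivalent to $i$ is inequivalent to $i$ in some other coordinate. If there were fewer than $s$ such points, a set $A$ containing $j$ and these coordinates would isolate $i$.

So every $\sim_j$ class that meets $I$ contains at least $s+1$ of its points. The left side of (A.7) is then at least $d|I|s/(s+1)\ge s|I|$, a contradiction. We can therefore remove the twin classes one at a time, each being alone in some $A$-class among those that remain. The indicators of these $A$-classes form a triangular system with unit diagonal, which proves (a).

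For (b), suppose the piece has $k$ points and $k'$ twin classes. Order the classes so that each one after the first shares an $A$-site with an earlier one. Each then adds at most $d-s$ to $\sum_jv_j$, so $\sum_jv_j\le d+(d-s)(k'-1)$. Now (A.7) gives $(d-s)(k-k')<s$, which proves (b).

*Assembly.* All points of an $A$-site lie in one $A$-class. Suppose we add a function of $u_j$, $j\in A$, to $F_c$ for every $A$-site that meets a given $A$-class. This adds the function to $F$ at the points of that class, and changes $F$ at no other design point.

Let $\Gamma$ be a twin class with more than one point. Its diameter in each coordinate of $u$ is at most $2MH$, so it lies in some box. Let $P_1,\ldots,P_d$ belong to that box. By (b), for each $j$ there is a set $A\ni j$ of size $s$ such that the $A$-class of $\Gamma$ contains no other twin class with more than one point. Add $P_j$ on that $A$-class. After this is done for all such $\Gamma$ and all $j$, the value of $F$ on these classes is given by (A.8).

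A point $l$ that forms a twin class by itself is alone in its cell. The residual $z_l-F(u_l)$, divided by $N_J$, is therefore a polynomial of degree at most two in local statistics, with bounded coefficients. By (a), adding multiples of this residual on suitable $A$-classes makes $F(u_l)=z_l$ and changes no other value.

All choices made here depend only on the pattern. Make them once for a representative of each isomorphism type, and average over all isomorphisms onto the representative. Averaging preserves (ii), and the result respects isomorphisms. For patterns that cannot occur in a regular design, set $F_c=0$. ∎

### A.4. The price of selection

**Proposition 2.** *Let $\tau'>\tau$, $\delta=n^{-\tau'}$, and $0<b<1$. Let $f_0\in\mathcal G$, and let $q_0$ be a bounded density. There are mixtures $\mathbb P_0$ and $\mathbb P_1$ of laws of i.i.d. samples of size $n$ whose total variation distance tends to zero, and which have the following properties for large $n$.*

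(i) *Every design density $q$ in either mixture satisfies $|q-q_0|\le bq_0$.*

(ii) *Under $\mathbb P_0$ the errors are standard normal and $f=f_0+g$, where $g\in\mathcal G$ and $\|g\|_{C^\alpha}\to0$ uniformly.*

(iii) *Under $\mathbb P_1$ the errors satisfy* (2.1) *and $f=f_0+\delta x_p$. If $\alpha\ge s/4$, the errors can be taken standard normal.*

**Proof.** By subtracting $f_0$ from the responses, we may assume $f_0=0$. If $\alpha\ge s/2$, then $n\delta^2\to0$, and it suffices to take $q=q_0$, $g=0$, and standard normal errors. Suppose $\alpha<s/2$.

*Scales.* Put $(x_0,y_0)=(\kappa,\gamma)$ if $\alpha>1$, and $(x_0,y_0)=(\kappa+\gamma,0)$ if $\alpha\le1$. In both cases
$$x_0\ge\kappa,\qquad x_0+y_0=\kappa+\gamma,\qquad \alpha x_0+y_0=\tau.$$
Choose $0<\epsilon<(\tau'-\tau)/(\alpha+1)$ and an integer $M>\max(1,1/\epsilon)$. Set
$$H=n^{-x_0-\epsilon},\qquad J=\max(1,\lceil y_0\log_2n\rceil),\qquad a=\delta N_Jn^\epsilon .$$
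Then $nH^s\le n^{-\epsilon}$, and
$$aH^{-\alpha}\to0,\qquad n^2H^sa^4\to0,\qquad \delta^2n^2H^d2^{-Jd}J^{Md}\to0. \tag{A.9}$$
The first limit follows from the choice of $\epsilon$. The second follows from the first and $x_0\ge2/(4\alpha+s)$. The third follows from (2.3).

*The null mixture.* Apply Proposition 1, with $b/3$ in place of $b$, to the programs of Lemma 4. For every $A$-site $c$, let $\hat F_c$ be the trigonometric sum whose coefficients are $N_J$ times the corresponding variables $G_c$. Put
$$g=\delta\sum_c\psi_c\hat F_c,\qquad q=\frac{q_0\tilde q}{\int q_0\tilde q}.$$
The function $g$ is smooth and has order at most $s$. Its derivatives of order $k$ are $O(aH^{-k})$, so $\|g\|_\infty\lesssim a$ and $\|g\|_{C^\alpha}\lesssim aH^{-\alpha}\to0$. The density $q$ satisfies (i).

Reweight the law of $\xi=(\xi_c)$ in proportion to $(\int q_0\tilde q)^n$. Given $\xi$, draw an i.i.d. sample with design density $q$, regression function $g$, and standard normal errors. This defines $\mathbb P_0$.

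The reweighting cancels the normalization of $q$. So the conditional law of $\xi$ given the design is proportional to $\prod_i\tilde q(X_i)$ times the original product law. In particular, the values of $g$ on different clusters are conditionally independent. For a regular design, (A.6) and Lemma 4 give
$$\mathrm E\{g(u_i)\mid X_1,\ldots,X_n\}=\delta\vartheta_iz_i+O(n^{-2}). \tag{A.10}$$

*The alternative mixture.* Draw $q$ and the design in the same way, and take $f=\delta z$. At $x=(u,z)$, let the error be the sum of a standard normal variable and an independent centered copy of $g(u)$. For this copy, $\xi$ has law proportional to $\tilde q(x)$ times the product law. This error law depends only on $x$. The added variable is bounded by one for large $n$, so (2.1) holds, because $\sqrt2e^{1/4}<2$. This defines $\mathbb P_1$.

*Comparison.* The design has the same law under both mixtures. Lemma 3 applies to it conditionally on $\xi$. Given a regular design, both response laws are products over clusters.

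For a cluster with one point, (A.10) shows that the two laws are translates, by $O(n^{-2})$, of the same normal mixture. Their squared Hellinger distance is $O(n^{-4})$.

For a cluster with $k\le M$ points, each law is that of a standard normal vector plus an independent vector $\mathbf v$ with $|\mathbf v|\lesssim a$. Its density relative to the standard normal law is
$$\mathrm E\,e^{y\cdot \mathbf v-|\mathbf v|^2/2}=1+y\cdot\mathrm E\mathbf v+O(a^2e^{C|y|}),$$
and it is at least $e^{-C(1+|y|)}$. The squared Hellinger distance between two such laws is therefore $O(|\mathrm E\mathbf v-\mathrm E\mathbf v'|^2+a^4)$. By (A.10), the means differ by $O(n^{-2})$ at nondegenerate points and by $O(\delta+n^{-2})$ at degenerate ones.

Squared Hellinger distance is subadditive over products. By Lemma 3, its expectation over regular designs is at most a constant times
$$n^{-3}+n^2H^sa^4+\delta^2n^2H^d2^{-Jd}J^{Md}.$$
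This tends to zero by (A.9), and so does the probability of an irregular design. Hence the total variation distance tends to zero.

If $\alpha\ge s/4$, use standard normal errors under $\mathbb P_1$, and apply the bound for general clusters to single points as well. This adds $O(na^4)=O(nH^s)=o(1)$. ∎

**Proof of Theorem 2.** Apply Proposition 2 with $f_0=0$, $q_0=1$, and $b$ small enough for (2.1). For large $n$, $\mathbb P_0$ is a mixture of laws covered by the hypothesis. Hence
$$\liminf_n\mathbb P_1\{p\notin S(\hat f)\}\ge1-\pi.$$
On this event, $\|\hat f-\delta x_p\|\ge\delta/\sqrt{12}>\delta/4$. The supremum over the laws in $\mathbb P_1$ is at least their average. ∎

**Proof of Theorem 3.** Let $O_k$ be the set of $(f,q)\in\mathcal G\times\mathcal Q$ such that $P\{p\in S(\hat f)\}>1-1/k$ for some $n\ge k$. For fixed $n$ this probability is continuous in $(f,q)$, so $O_k$ is open. By Baire's theorem, it suffices to show that $O_k$ is dense.

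Take a smooth $f_0\in\mathcal G$ and any $q_0\in\mathcal Q$. Apply Proposition 2 with an exponent in $(\tau,\tau')$ and with $b$ arbitrarily small. Under $\mathbb P_1$, the hypothesis gives $\|\hat f-f\|=o_p(\delta)$, so $x_p$ is selected with probability tending to one. The same is then true under $\mathbb P_0$.

For large $n$, some law $(f_0+g,q)$ in $\mathbb P_0$ therefore selects $x_p$ with probability greater than $1-1/k$. With $n$ fixed, mollify $q/q_0$ and renormalize. This gives continuous densities $q'$ with $|q'-q_0|\le2bq_0$ that are arbitrarily close to $q$ in $L_1$, so the strict inequality persists. Thus $(f_0+g,q')\in O_k$, and this pair can be made arbitrarily close to $(f_0,q_0)$. ∎

**Proof of Corollary 1.** The fastest of the rates $r_n(\alpha,S)$ is $n^{-\alpha/(2\alpha+1)}$. Existence follows from Theorem 1. Nonexistence follows from Theorem 2, with $\pi=0$, $S=\{p\}$, and $\tau<\tau'<\alpha/(2\alpha+1)$.

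For $r=p$, use Example 2. If $\alpha\le1$, then $\tau-\alpha/(2\alpha+1)$ has the sign of $2\alpha+2-d$. If $\alpha>1$ and $d\le4\alpha$, it has the sign of $2\alpha+1+1/\alpha-d$. If $\alpha>1$ and $d>4\alpha$, it has the sign of $8\alpha+8-d^2$. In this last case both $8\alpha+8-d^2$ and $2\alpha+1+1/\alpha-d$ are negative. ∎

**Proof of Corollary 2.** The existence statements follow from Theorem 1. For smooth $f_0\in\mathcal G$, the functions $f_0+\delta x_p$, $0\le\delta\le1$, have order at most $r$ and lie in one ball of $C^\beta$. So Theorem 3 applies with $\tau'=\beta/(2\beta+r)$ whenever this exceeds $\tau$. Such a $\beta$ exists exactly when $\tau<1/2$, that is, when $\alpha<s/2$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bertin, K. and Lecué, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Statist.* **2**, 1224-1241.

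Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25**, 2607-2625.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**, 2667-2696.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

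Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* **34**, 2272-2297.

Lovász, L. (2012). *Large Networks and Graph Limits.* American Mathematical Society, Providence, RI.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. arXiv:2211.02039.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229-253.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514-1538.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

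Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22**, 118-184.

Storlie, C. B., Bondell, H. D., Reich, B. J. and Zhang, H. H. (2011). Surface estimation, variable selection, and the nonparametric oracle property. *Statist. Sinica* **21**, 679-705.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937-950.
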